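\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
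\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Sh}{Sh}

\title{\LARGE\bfseries How Many Distributions Does It Take\\
to Preclude a Tight Generalization Bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a collection of distributions must be before some learning algorithm has no tight generalization bound on it. Gastpar, Nachum, Shafer and Weinberger showed that with $m$ samples, $2^m+1$ distributions can rule out estimating the population loss to any fixed precision below $1/4$. We determine the asymptotic trade-off between size and precision. On every collection of at most $c^m$ distributions, the loss of every algorithm can be estimated from its training set with precision $\frac12(1-\frac1c)+o(1)$, and this is optimal for every $c>1$. For binary labels and a common marginal, the trade-off has a jump: the optimal precision is $o(1)$ for every $c<2$, and $\frac14+o(1)$ for every $c\ge2$. As a consequence, in the realizable case with a known marginal, $(2+o(1))d$ samples make every algorithm estimable to any fixed precision on a class of VC dimension $d$.
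\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a learning algorithm $A$ is trained on a sample $S$ of size $m$, drawn from an unknown member $\cD$ of a known collection $\bbD$. A generalization bound that is both valid and tight throughout $\bbD$ amounts to an estimate of the population loss $L_\cD(A(S))$ that is computed from $S$ alone.

\citet{GNSWb} showed that such an estimate need not exist, even if it is tailored to $A$ and $\bbD$. Their collection consists of $2^m+1$ distributions, which share a marginal and are labeled by nearly-orthogonal functions. If $A$ fits the sample with one of these functions, then every estimator errs by almost $1/4$ with constant probability.

In their proof, the numbers $2^m$ and $1/4$ come from the construction: an incorrect function survives each example with probability about $1/2$, and has loss about $1/2$. One might expect far smaller collections to be hard as well. A collection of size $e^{O(\eps^2m)}$ can already prevent one from learning $\cD$ to within $\eps$, and an unstable algorithm is free to output whichever hypothesis has the least certain loss.

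\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{question}\label{q:main}
What is the size of the smallest collection of distributions on which the loss of some algorithm cannot be estimated with precision $\eps$ from $m$ samples?
\end{question}
\end{minipage}}
\end{center}

We show that the answer is $(1-2\eps+o(1))^{-m}$. For binary labels and a common marginal, it is $(2+o(1))^m$ for every $\eps\in(0,1/4)$, however small, and no collection at all is hard for $\eps>1/4$. So both numbers in the theorem of \citet{GNSWb} are thresholds that apply to all algorithms and all such collections.

\subsection{Setting}

Throughout, $\cX$ and $\cY$ are finite sets and $\cZ=\cX\times\cY$. None of our bounds depends on $|\cX|$. A learning rule is a function $A:\cZ^m\to\cY^\cX$, and $L_\cD(h)=\PP_{(x,y)\sim\cD}[h(x)\ne y]$. The rule is \emph{$\cF$-interpolating} if it outputs a member of $\cF$ that is consistent with the sample whenever there is one. A collection has a \emph{common marginal} if all of its members induce the same distribution on $\cX$.

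\begin{definition}[Estimability; \citealp{GNSWa,GNSWb}]
A pair $(A,\bbD)$ is \emph{$(\eps,\delta,m)$-uniformly estimable} if some function $\cE:\cZ^m\to[0,1]$ satisfies
\[
\PP_{S\sim\cD^m}\bigl[\,|\cE(S)-L_\cD(A(S))|>\eps\,\bigr]\le\delta
\qquad\text{for all }\cD\in\bbD .
\]
For finite $\bbD$, the pair is \emph{$(\eps,\delta,m)$-estimable on average} if the inequality holds when $\cD$ is drawn uniformly from $\bbD$.
\end{definition}

Given such an estimator, $\cE(S)+\eps$ is a generalization bound that, with probability at least $1-\delta$, is valid and exceeds the loss by at most $2\eps$. Our positive results are uniform and our negative results hold on average, so the answer to Question~\ref{q:main} is the same under both notions.

The positive results hold for a measure of size that can be much smaller than the cardinality.

\begin{definition}[\citealp{Shtarkov}]
The \emph{Shtarkov sum} of $\bbD$ is
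\[
\Sh_m(\bbD)=\sum_{s\in\cZ^m}\ \sup_{\cD\in\bbD}\cD^m(s).
\]
\end{definition}

Always $\Sh_m(\bbD)\le|\bbD|$. If $\bbD$ consists of the $\cH$-realizable distributions with marginal $\mu$, then $\Sh_m(\bbD)$ is the expected number of labelings that $\cH$ induces on $m$ points drawn from $\mu$.

\subsection{Examples}

The obvious way to estimate a loss on a small collection is to learn $\cD$ and then evaluate $A(S)$ on the learned distribution. Two examples show why this does not answer Question~\ref{q:main}.

\begin{example}[Estimating all losses at once costs a square root]
Let $\rho\in(0,1)$, $d=\lfloor\rho m\rfloor$ and $\cX=[d]$. Consider the $2^d$ distributions with uniform marginal in which the $\pm1$ label of each point has mean $\gamma$ or $-\gamma$, where $\gamma$ is a small constant times $\sqrt\rho$. On this collection, every learner has excess loss $\Omega(\sqrt\rho)$ with constant probability \citep[proof of Theorem~5.2]{AB}. Estimates that are $\eps$-accurate for all hypotheses simultaneously would yield a learner with excess loss at most $2\eps$, so they require $\eps=\Omega(\sqrt\rho)$. In contrast, we show that on every collection of this size, any one algorithm is estimable with precision $O(\rho)$.\hfill$\square$
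\end{example}

\begin{example}[Fewer than $2^m$ distributions can be unlearnable]\label{ex:parity}
Fix a small $\gamma>0$ and let $d=\lfloor(1-\gamma/2)m\rfloor$. Let $x$ be $0$ with probability $\gamma$ and uniform in $\mathbb{F}_2^d$ otherwise, and label it by a random parity function. With high probability, the sample has at most $d-\gamma m/4$ nonzero points. The target is then uniform among at least $2^{\gamma m/4}$ consistent parities, which are orthonormal under the uniform distribution. By Bessel's inequality, every learner has loss at least $(1-\gamma)/2-o(1)$ with high probability. The collection has only $2^{(1-\gamma/2)m}$ members, so it falls in the range where we obtain arbitrarily fine precision.\hfill$\square$
\end{example}

\subsection{Our Results}

Our main result makes no assumption on the algorithm, and none on the distributions other than their number.

\begin{theorem*}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:main}]
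Fix $c>1$. On every collection of at most $c^m$ distributions, every learning rule is uniformly estimable with precision
\[
\frac12\Bigl(1-\frac1c\Bigr)+o(1).
\]
This precision is optimal, even for realizable distributions and interpolating rules.
\end{theorem*}

In particular, since $1-1/c\le\ln c$, every algorithm has a generalization bound on $\bbD$ whose slack is at most $\frac1m\ln|\bbD|+o(1)$. No square root appears, although labels may be noisy and marginals may vary.

With a common marginal, small collections are not hard at any fixed precision.

\begin{theorem*}[Informal version of Theorem~\ref{thm:marginal} and Proposition~\ref{prop:dominated}]
Consider collections with binary labels and a common marginal. If the size is at most $c^m$ with $c<2$, then every learning rule is uniformly estimable with precision $o(1)$. Whatever the size, every learning rule is uniformly estimable with precision $1/4+O(1/m)$.
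\end{theorem*}

For $q$ labels, we show that inestimability first appears at size $(\frac q{q-1}+o(1))^m$. We also deduce that about $2d$ samples suffice for estimability on a class of VC dimension $d$ with a known marginal, whatever the fixed precision (Corollary~\ref{cor:vc}).

The idea behind the proofs is as follows. Put a prior on $\bbD$. If the loss of $A(S)$ is uncertain given $S$, then a few more examples would reveal it. So the Bayes prediction of the next example must change abruptly near time $m$. If different examples carried different amounts of information about this change, then its timing would fluctuate, and it would rarely occur at the prescribed time. Hence almost all examples carry the same amount of information, say $\kappa$. This means that the new prediction is the old one \emph{conditioned on a set} of probability $e^{-\kappa}$. The information gained from the whole sample is at most about $m\ln c$, which forces $\kappa\le\ln c$. Finally, two competing sets overlap at least as much as independent sets would. The corresponding predictions are therefore within total variation distance $1-1/c$, and so are the losses that they assign to $A(S)$.

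The main work is to prove the statement about conditioning for an arbitrary prior (Lemma~\ref{lem:technical}). Its proof selects one of about $\log\log m$ scales, so our $o(1)$ terms decay slowly. The results identify limits as $m\to\infty$, and we make no claim about practical sample sizes or about computing the estimators.

\subsection{Related Works}

Estimability was introduced by \citet{GNSWa}, who proved lower bounds for algorithms that learn linear functions over finite fields. \citet{GNSWb} proved the lower bound for nearly-orthogonal functions, and showed that stable algorithms are estimable. \citet{FKRTT} study the same problem for general data-dependent events. Their upper bounds restrict the algorithm through stability, VC dimension or mutual information. One of their lower bounds selects among $2^m+1$ binary coordinates. Theorem~\ref{thm:lower} is a simple variation of that construction, analyzed as in the technical lemma of \citet{GNSWb}. Our contribution is the matching upper bounds. \citet{Talwar} studies a different model, in which the evaluator does not know the learning algorithm.

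As far as we know, the best previous lower bounds on the size in Question~\ref{q:main} are those that follow from learning $\cD$. Minimum distance estimation gives $e^{\Omega(\eps^2m)}$ \citep{Yatracos,DL}, and the union bound gives $e^{\Omega(\eps m)}$ for realizable collections with a common marginal. The role of posterior uncertainty in answering data-dependent queries was examined by \citet{Elder}. The use of the minimax theorem to pass from priors to worst-case guarantees is also discussed by \citet{FKRTT}.

Abrupt changes in Bayesian inference are studied under the name of all-or-nothing transitions \citep{RXZ,NZ}, usually at a resolution of $o(m)$ samples. We need a much finer resolution. The intuition that the variance of the information density sets the width of a transition comes from channel dispersion \citep{PPV}.

Several of our tools are standard. The bound on the cumulative risk of the Bayes predictor is as in \citet{HO}. Fact~\ref{fact:basic}(b) is the inequality behind the pinning lemma \citep{Montanari,RT}. We also use the projection of \citet{Hoeffding}, a choice of scale in the style of strong regularity \citep{AFKS}, and a first moment argument of the kind used for planted models \citep{AC}.

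\subsection{Preliminaries}\label{sec:prelim}

For a distribution $p$ and a function $\phi$, we write $p(\phi)=\EE_{z\sim p}[\phi(z)]$. The symbol $\circ$ denotes concatenation, and $u\wedge v=\min\{u,v\}$.

\begin{notation}[Bayesian experiment]
A \emph{prior} $\pi$ is a finitely supported distribution on $\bbD$. Draw $\cD\sim\pi$, and then draw examples $z,z_1,z_2,\dots$ independently from $\cD$. Let $S_t=(z_1,\dots,z_t)$ and $S=S_m$. For sequences $T,T'$, put
\[
Q(T)=\EE_{\cD\sim\pi}\bigl[\cD^{|T|}(T)\bigr],\qquad
Q(T\mid T')=\frac{Q(T'\circ T)}{Q(T')},\qquad
p_T(z)=Q(z\mid T).
\]
We call $p_T$ the \emph{Bayes predictor}, and write
\[
p_t=p_{S_t},\qquad \Psi_t=\KL(\cD\,\|\,p_t),\qquad I_t=\EE[\Psi_t].
\]
A \emph{replica} $\cD'$ is a draw from the posterior given $S$, conditionally independent of everything else.
\end{notation}

The predictor $p_T$ does not depend on the order of $T$. If $T$ is drawn from $\cD$, then $p_T$ is positive on the support of $\cD$, so the logarithms below are finite almost surely.

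\begin{fact}\label{fact:basic}
Let $s\le t$ and $\Delta=I_s-I_t$.
\begin{enumerate}[label=(\alph*)]
\item $\Delta\ge0$, \ $\EE\TV(p_s,p_t)\le\sqrt\Delta$, \ and \ $\EE\bigl|\ln\frac{p_t(z)}{p_s(z)}\bigr|\le\Delta+2\sqrt\Delta$.
\item If $\phi:\cZ\to[0,1]$ is determined by $S_t$, then $\EE|\cD(\phi)-p_t(\phi)|\le(I_t-I_{t+1})^{1/4}$.
\end{enumerate}
By exchangeability, the same holds for any two nested samples of sizes $s$ and $t$.
\end{fact}

\begin{proof}
Given $S_t$, the example $z$ has law $p_t$. Hence $\Delta=\EE\ln\frac{p_t(z)}{p_s(z)}=\EE\KL(p_t\|p_s)$, and Pinsker's inequality gives the bound on $\TV$. The negative part of $\ln(p_t/p_s)$ is at most $(p_s/p_t-1)_+$, whose mean under $p_t$ is at most $\TV(p_s,p_t)$. This proves (a). For (b),
\[
\EE\bigl(\cD(\phi)-p_t(\phi)\bigr)^2
=\EE\bigl[\phi(z_{t+1})\bigl(p_{t+1}(\phi)-p_t(\phi)\bigr)\bigr]
\le\EE\TV(p_t,p_{t+1}).\qedhere
\]
\end{proof}

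\begin{notation}[Asymptotics]
In the proofs, $o(1)$ denotes a quantity that tends to $0$ as $m\to\infty$, uniformly over domains, collections, priors and learning rules. The rate may depend on parameters that have been fixed, such as $c$. For random variables, $X\approx Y$ means $\EE|X-Y|=o(1)$.
\end{notation}

\section{Small Collections that Preclude Estimability}

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1/2)$ and an integer $q\ge2$. The following hold for all large enough $m$.
\begin{enumerate}[label=(\alph*)]
\item There are a class $\cF$ of binary functions and a collection of at most $(1-2\eps)^{-m}+1$ $\cF$-realizable distributions on which no $\cF$-interpolating rule is $(\eps,1/4,m)$-estimable on average.
\item If $\eps<\frac1{2q}$, there is a collection of $\lceil(\frac q{q-1})^m\rceil$ distributions with $q$ labels and a common marginal on which some rule is not $(\eps,1/4,m)$-estimable on average.
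\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Size Conditions that Guarantee Estimability}

\subsection{Estimability for Dominated Collections}

To prove estimability, it suffices to show that $\cD$ and a replica assign similar losses to $A(S)$.

\begin{lemma}\label{lem:replica}
Suppose that for every prior on $\bbD$,
\[
\PP\bigl[\,|L_\cD(A(S))-L_{\cD'}(A(S))|>2\eps\,\bigr]\le\beta .
\]
Then $(A,\bbD)$ is $(\eps,4\sqrt\beta,m)$-uniformly estimable.
\end{lemma}

The proof is in Appendix~\ref{app:replica}. We first apply the lemma in an easy special case, which explains the expression $\frac12(1-\frac1c)$.

\begin{proposition}\label{prop:dominated}
Suppose that some distribution $\nu$ on $\cZ$ satisfies $\cD\le c\,\nu$ pointwise for all $\cD\in\bbD$. Then for all $m$ and $\delta\in(0,1)$, every learning rule is $(\eps,\delta,m)$-uniformly estimable on $\bbD$ with
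\[
\eps=\frac12\Bigl(1-\frac1c\Bigr)+\frac{2\ln(6/\delta)}{cm}.
\]
In particular, this holds with $c=|\cY|$ for every collection with a common marginal.
\end{proposition}

\begin{proof}
Let $\tau=4\ln(6/\delta)/m$. We may assume $\tau<1$, since otherwise $\eps\ge1/2$. Put $\omega=\sum_{z:\nu(z)>0}\cD(z)\cD'(z)/\nu(z)$ and $\theta=e^{-\tau m/2}$. The probability mass function of $(\cD,\cD',S)$ is
\[
\pi(\cD)\,\pi(\cD')\,\frac{\cD^m(S)\,(\cD')^m(S)}{Q(S)} .
\]
The event $Q(S)<\theta\,\nu^m(S)$ has probability at most $\theta$. Summing over the remaining samples gives
\[
\PP[\omega\le1-\tau]\le\theta+(1-\tau)^m/\theta\le2\theta .
\]
Since $\cD\cD'\le c\,\nu\cdot(\cD\wedge\cD')$ pointwise, $\TV(\cD,\cD')\le1-\omega/c$. So with probability at least $1-2\theta$, the two losses differ by at most $1-(1-\tau)/c=2\eps$. Lemma~\ref{lem:replica} applies, and $4\sqrt{2\theta}\le\delta$. For the last statement, let $\nu$ be the common marginal with an independent uniform label.
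\end{proof}

\subsection{Estimability for Arbitrary Collections}

The hypothesis of Proposition~\ref{prop:dominated} is far stronger than a bound on the size. For example, $n$ distributions with disjoint supports require $c\ge n$. Our main theorem reaches the same limiting precision from the size alone.

\begin{theorem}\label{thm:main}
For all $c\ge1$ and $\eta,\delta>0$ there is $m_0$ with the following property. If $m\ge m_0$ and $\Sh_m(\bbD)\le c^m$, then every learning rule is
\[
\Bigl(\tfrac12\bigl(1-\tfrac1c\bigr)+\eta,\ \delta,\ m\Bigr)\text{-uniformly estimable on }\bbD .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. It applies equally to any loss with values in $[0,1]$. It rests on the following lemma, proved in Appendix~\ref{app:technical}, which recovers domination for the Bayes predictors shortly before and after time $m$.

\begin{lemma}[Technical lemma]\label{lem:technical}
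Fix $c\ge1$. For all large $m$ and every prior on a collection with $\Sh_m(\bbD)\le c^m$, there are integers $a<m<b$ and a random variable $\kappa$, determined by $(\cD,S_a)$, such that the predictors $g=p_a$ and $f=p_b$ satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item Each of $\frac1{m-a}$, \ $I_a-I_{a+1}$ \ and \ $I_b-I_{2b-a}$ \ is $o(1)$.
\item $\ln\frac{f(z)}{g(z)}\approx\kappa$.
\item $\PP[\kappa>\ln c+\eta]=o(1)$ for every fixed $\eta>0$.
\end{enumerate}
In particular, for every fixed $\gamma>c$,
\begin{equation}\label{eq:domination}
\PP[f(z)>\gamma\,g(z)]=o(1).
\end{equation}
\end{lemma}

\subsection{Estimability for a Common Marginal}

With a common marginal, a conditioning can only remove labels. If it removes little mass, then it must keep the most likely label of almost every point. The probability of that label then rises, and we show that this is impossible.

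\begin{theorem}\label{thm:marginal}
For all $q\ge2$, $1\le c<\frac q{q-1}$ and $\eps,\delta>0$ there is $m_0$ with the following property. If $m\ge m_0$, and $\bbD$ has $q$ labels, a common marginal and $\Sh_m(\bbD)\le c^m$, then every learning rule is $(\eps,\delta,m)$-uniformly estimable on $\bbD$.
\end{theorem}

The proof is in Appendix~\ref{app:marginal}.

\begin{corollary}\label{cor:vc}
For all $\eta,\eps,\delta>0$ there is $m_0$ with the following property. Let $\cH\subseteq\{\pm1\}^\cX$ have VC dimension $d$, and let $\bbD$ consist of the $\cH$-realizable distributions with a given marginal. If $m\ge\max\{(2+\eta)d,\,m_0\}$, then every learning rule, proper or not, is $(\eps,\delta,m)$-uniformly estimable on $\bbD$.
\end{corollary}

\begin{proof}
By Sauer's lemma, $\Sh_m(\bbD)\le\sum_{i\le d}\binom mi\le2^{mH(1/(2+\eta))}$, where $H$ is the binary entropy. Since $H(1/(2+\eta))<1$, Theorem~\ref{thm:marginal} applies with $q=2$.
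\end{proof}

\section{The Size of the Smallest Hard Collection}

Let $N(\eps,\delta,m)$ be the least size of a collection on which some learning rule is not $(\eps,\delta,m)$-uniformly estimable. Define $N_q(\eps,\delta,m)$ in the same way for collections with $q$ labels and a common marginal, with value $\infty$ if there is none.

\begin{corollary}\label{cor:answer}
Fix $\delta\in(0,1/4]$. Then
\begin{align*}
\lim_{m\to\infty}N(\eps,\delta,m)^{1/m}&=\frac1{1-2\eps}&&\text{for all }0<\eps<\tfrac12,\\
\lim_{m\to\infty}N_q(\eps,\delta,m)^{1/m}&=\frac q{q-1}&&\text{for all }0<\eps<\tfrac1{2q}.
\end{align*}
If $\eps>\frac12(1-\frac1q)$, then $N_q(\eps,\delta,m)=\infty$ for all large $m$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} bounds both limits from above. If $c<1/(1-2\eps)$ then $\frac12(1-\frac1c)<\eps$, so Theorem~\ref{thm:main} gives $N(\eps,\delta,m)>c^m$ for large $m$. Theorem~\ref{thm:marginal} gives the lower bound on $N_q$ in the same way. The last statement follows from Proposition~\ref{prop:dominated}.
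\end{proof}

For $q=2$, this covers every precision other than $1/4$. We do not know whether the subexponential factors hidden in these limits are bounded. We also do not know whether the constant $2$ in Corollary~\ref{cor:vc} is optimal. It cannot be below $1$, because of parity functions at $m=d$ \citep{GNSWa,GNSWb}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Both parts use the same scheme. Let $B_1,\dots,B_n\subseteq\cZ$ be independent events of probability $p$ under a distribution $\nu$, and let $\cD_i$ be $\nu$ conditioned on $B_i$. Suppose there are hypotheses $h_1,\dots,h_n$ with
\[
L_{\cD_i}(h_i)=\ell_0,\qquad L_{\cD_i}(h_j)=\ell_1\quad(j\ne i),\qquad|\ell_0-\ell_1|>2\eps .
\]
Let $V$ be the set of $j$ such that all examples of $S$ lie in $B_j$. Let $A$ be any rule that outputs some $h_j$ with $j\in V$ whenever $V\ne\varnothing$.

Draw $i$ uniformly from $[n]$ and $S\sim\cD_i^m$. Since $\cD_j^m(S)=p^{-m}\nu^m(S)\ind[j\in V]$, the posterior of $i$ is uniform on $V$. Given $S$, the loss is therefore $\ell_0$ with probability $1/|V|$, and $\ell_1$ otherwise. No estimate is within $\eps$ of both values. So every estimator fails with probability at least $\EE\bigl[\ind[|V|\ge2]/|V|\bigr]$.

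By independence, $|V|-1\sim\mathrm{Bin}(n-1,p^m)$. If $n\to\infty$ and $np^m\to1$, this law converges to the Poisson law with mean $1$, and the lower bound converges to
\[
\sum_{r\ge1}\frac{e^{-1}}{(r+1)!}=1-\frac2e>\frac14 .
\]

For (a), take $n=\lfloor(1-2\eps)^{-m}\rfloor+1$ and $p=n^{-1/m}<1-2\eps$. Under $\nu$, the label is $+1$, and $x\in\{\pm1\}^n$ has independent coordinates that equal $+1$ with probability $p$. Let $B_j=\{x_j=+1\}$, $h_j(x)=x_j$ and $\cF=\{h_1,\dots,h_n\}$. Then $\ell_0=0$ and $\ell_1=1-p>2\eps$. On the samples that can occur, every $\cF$-interpolating rule has the required form.

For (b), take $p=1-1/q$ and $n=\lceil p^{-m}\rceil$. Let $\nu$ be uniform on $[q]^n\times[q]$, let $B_j=\{y\ne x_j\}$, and let $h_j(x)=x_j$. The events $B_j$ are independent, each $\cD_i$ has a uniform marginal, and $\ell_0=1$, $\ell_1=1-1/q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

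The plan is to repeat the argument of Proposition~\ref{prop:dominated} on the last few examples of $S$. The predictor $g$ takes the place of $\nu$, and two predictors at time $b$ take the place of $\cD$ and $\cD'$.

\begin{proof}
Fix $\gamma>c$ and $\tau\in(0,1)$ such that
\begin{equation}\label{eq:parameters}
1-\frac{1-\tau}\gamma+\tau\le1-\frac1c+2\eta .
\end{equation}
Take any prior, and let $a$, $b$ and $g$ be as in Lemma~\ref{lem:technical}. Let $\phi(x,y)=\ind[A(S)(x)\ne y]$, so that $L_\cD(A(S))=\cD(\phi)$.

Fix an integer $j\ge1$. For large $m$ we have $j\le m-a$, and hence
\begin{equation}\label{eq:quiet-b}
I_b-I_{b+j+1}\le I_b-I_{2b-a}=o(1).
\end{equation}
Write $S=S^-\circ T$ with $T=(t_1,\dots,t_j)$. Note that $g$ is determined by $S^-$. Draw additional samples $U_1$ from $\cD$ and $U_2$ from $\cD'$, each of size $b-m+j$. Then $(\cD,S,U_1)$ and $(\cD',S,U_2)$ have the same law, and $U_1,U_2$ are independent given $S$. For $r\in\{1,2\}$ define
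\[
f_r=p_{S^-\circ U_r},\qquad\hat f_r=f_r\wedge\gamma g,\qquad
\omega=\sum_{w:\,g(w)>0}\frac{\hat f_1(w)\hat f_2(w)}{g(w)} .
\]
Each $f_r$ is computed from $b$ examples, which include $S_a$ and exclude $T$. So $(g,f_r,t_i)$ has the same law as the triple $(g,f,z)$ in Lemma~\ref{lem:technical}.

\medskip\noindent\emph{Step 1: the losses are controlled by $\omega$.}
The function $\phi$ is determined by $S\circ U_1$, which has size $b+j$. By Fact~\ref{fact:basic} and \eqref{eq:quiet-b},
\[
\cD(\phi)\approx p_{S\circ U_1}(\phi)\approx f_1(\phi),
\]
and likewise $\cD'(\phi)\approx f_2(\phi)$. Since $\hat f_1\hat f_2\le\gamma g\cdot(f_1\wedge f_2)$ pointwise, we have $\TV(f_1,f_2)\le1-\omega/\gamma$. So with probability $1-o(1)$,
\begin{equation}\label{eq:loss-gap}
|\cD(\phi)-\cD'(\phi)|\le1-\omega/\gamma+\tau .
\end{equation}

\medskip\noindent\emph{Step 2: two likely events.}
By the chain rule,
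\[
\ln\frac{Q(T\mid S^-\circ U_r)}{\prod_if_r(t_i)}
=\sum_{i=1}^j\ln\frac{p_{S^-\circ U_r\circ(t_1,\dots,t_{i-1})}(t_i)}{f_r(t_i)} .
\]
Each of the $j$ terms is $\approx0$, by Fact~\ref{fact:basic}(a) and \eqref{eq:quiet-b}. By \eqref{eq:domination}, with probability $1-o(1)$ we have $f_r(t_i)=\hat f_r(t_i)$ for all $i$ and $r$. Hence the event
\[
E_1=\Bigl\{Q(T\mid S^-\circ U_r)\le2\textstyle\prod_i\hat f_r(t_i)\ \text{ for }r=1,2\Bigr\}
\]
has probability $1-o(1)$. Next, let $\theta=(1-\tau)^{j/2}$ and
\[
E_2=\Bigl\{Q(T\mid S^-)\ge\theta\textstyle\prod_ig(t_i)\Bigr\}.
\]
Given $S^-$, the law of $T$ is $Q(\cdot\mid S^-)$. Summing over the values of $T$ that violate the inequality shows that $E_2$ fails with probability at most $\theta$.

\medskip\noindent\emph{Step 3: $\omega$ is rarely small.}
By Bayes' rule, the probability mass function of $(U_1,U_2,T)$ given $S^-$ is
\begin{multline*}
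Q(T\mid S^-)\,Q(U_1\mid S)\,Q(U_2\mid S)\\
=Q(U_1\mid S^-)\,Q(U_2\mid S^-)\cdot
\frac{Q(T\mid S^-\circ U_1)\,Q(T\mid S^-\circ U_2)}{Q(T\mid S^-)} .
\end{multline*}
On $E_1\cap E_2$, the last fraction is at most $\frac4\theta\prod_i\hat f_1(t_i)\hat f_2(t_i)/g(t_i)$. The functions $\hat f_1,\hat f_2,g$ do not depend on $T$, so the sum of this bound over $T$ is $4\omega^j/\theta$. Summing next over the pairs $(U_1,U_2)$ with $\omega\le1-\tau$ gives
\[
\PP\bigl[E_1\cap E_2\cap\{\omega\le1-\tau\}\bigr]\le\frac{4(1-\tau)^j}\theta=4\theta .
\]
Therefore $\PP[\omega\le1-\tau]\le5\theta+o(1)$. Together with \eqref{eq:parameters} and \eqref{eq:loss-gap}, this yields
\[
\PP\Bigl[|\cD(\phi)-\cD'(\phi)|>1-\frac1c+2\eta\Bigr]\le5(1-\tau)^{j/2}+o(1).
\]
Choose first $j$ and then $m_0$ so that the right-hand side is at most $(\delta/4)^2$ for all $m\ge m_0$ and all priors. Lemma~\ref{lem:replica} completes the proof.
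\end{proof}

\section{Proof of Theorem~\ref{thm:marginal}}\label{app:marginal}

\begin{proof}
Fix $\gamma\in(c,\frac q{q-1})$, so that $\rho:=1-\gamma(1-1/q)>0$, and fix $\eta\in(0,1)$. Take any prior, and let $f,g,\kappa$ be as in Lemma~\ref{lem:technical}. Both $f$ and $g$ have the common marginal $\mu$. We first show that the event $E=\{\kappa>2\eta\}$ has probability $o(1)$.

Let
\[
B=\{w\in\cZ:\ e^\eta g(w)\le f(w)\le\gamma g(w)\}.
\]
By Lemma~\ref{lem:technical}(ii) and \eqref{eq:domination}, $\PP[E\text{ and }z\notin B]=o(1)$. The set $B$ is determined by $S_b$, so Fact~\ref{fact:basic}(b) gives $\cD(B)\approx f(B)$. Hence
\begin{equation}\label{eq:fB}
\EE\bigl[\ind_E\cdot(1-f(B))\bigr]=o(1).
\end{equation}

Let $y^*(x)$ be the first label that maximizes $g(x,y)$, so that $g(x,y^*(x))\ge\mu(x)/q$. Put
\[
G=\{(x,y^*(x)):x\in\cX\},\qquad\cX_0=\{x:(x,y^*(x))\notin B\}.
\]
For $x\in\cX_0$,
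\[
\sum_{y:\,(x,y)\in B}f(x,y)\le\gamma\sum_{y\ne y^*(x)}g(x,y)\le(1-\rho)\mu(x).
\]
It follows that $\rho\,\mu(\cX_0)\le1-f(B)$. The difference $f(x,y^*(x))-g(x,y^*(x))$ is at least $\eta\mu(x)/q$ for $x\notin\cX_0$, and at least $-\mu(x)$ for $x\in\cX_0$. Summing over $x$,
\begin{equation}\label{eq:plurality}
f(G)-g(G)\ge\frac\eta q-2\mu(\cX_0)\ge\frac\eta q-\frac2\rho\bigl(1-f(B)\bigr).
\end{equation}
On the other hand, $G$ is determined by $S_a$. Fact~\ref{fact:basic}(b) at times $a$ and $b$ gives $g(G)\approx\cD(G)\approx f(G)$. Multiplying \eqref{eq:plurality} by $\ind_E$, taking expectations and using \eqref{eq:fB}, we obtain $\PP[E]=o(1)$.

Given $S_b$, the example $z$ has law $f$. So by Lemma~\ref{lem:technical}(ii),
\[
\EE\TV(f,g)=\EE\Bigl(1-\frac{g(z)}{f(z)}\Bigr)_+
\le3\eta+\PP\bigl[f(z)>e^{3\eta}g(z)\bigr]=3\eta+o(1).
\]
Since $\eta$ was arbitrary, $\EE\TV(f,g)=o(1)$. Let $\phi(x,y)=\ind[A(S)(x)\ne y]$, which is determined by $S_b$. Then $\cD(\phi)\approx f(\phi)\approx g(\phi)$. The quantity $g(\phi)$ is determined by $S$, so also $\cD'(\phi)\approx g(\phi)$. Thus $\cD(\phi)\approx\cD'(\phi)$, and the theorem follows from Markov's inequality and Lemma~\ref{lem:replica}.
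\end{proof}

\section{Proof of the Technical Lemma}\label{app:technical}

Let $R=\ln c$, and define
\[
\Lambda=\ln\frac{\cD^m(S)}{Q(S)}=\sum_{t=0}^{m-1}\ln\frac{\cD(z_{t+1})}{p_t(z_{t+1})}.
\]
The bound on the size of the collection enters only through the following claim.

\begin{claim}\label{claim:moments}
For all $u\ge0$, $\PP[\Lambda>Rm+u]\le e^{-u}$. Moreover, there is a constant $C=C(R)$ such that $\EE[\Psi_t^2]\le C^2$, and hence $I_t\le C$, whenever $m\ge4$ and $t\ge m/2$.
\end{claim}

\begin{proof}
If $\Lambda>Rm+u$, then $Q(S)<e^{-Rm-u}\sup_{\cD\in\bbD}\cD^m(S)$. The total $Q$-mass of such samples is at most $e^{-Rm-u}\Sh_m(\bbD)\le e^{-u}$. In particular, $\EE[\Lambda_+^2]\le2R^2m^2+4$.

Let $T$ consist of the examples of $S_t$ in a fixed set of positions. By Jensen's inequality, and because $z$ has law $p_t$ given $S_t$,
\begin{equation}\label{eq:almost-monotone}
\EE\exp\bigl(\Psi_t-\KL(\cD\|p_T)\bigr)
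=\EE\exp\Bigl(\cD\Bigl(\ln\frac{p_T}{p_t}\Bigr)\Bigr)
\le\EE\,\frac{p_T(z)}{p_t(z)}\le1 .
\end{equation}
Let $n=\lfloor m/4\rfloor$ and $V_1=\frac1n\sum_{s=0}^{n-1}\Psi_s$. Let $V_2$ be the same quantity computed from the sequence $z_{n+1},\dots,z_{2n}$. By \eqref{eq:almost-monotone} and convexity, $\EE e^{\Psi_t-V_r}\le1$ for $r=1,2$. Since $v_+^2\le e^v$ for all real $v$,
\[
\EE\bigl(\Psi_t-(V_1\wedge V_2)\bigr)_+^2\le\EE e^{\Psi_t-V_1}+\EE e^{\Psi_t-V_2}\le2 .
\]
Given $\cD$, the variables $V_1$ and $V_2$ are nonnegative and i.i.d., and
\[
n\,\EE[V_1\mid\cD]\le\sum_{s=0}^{m-1}\EE[\Psi_s\mid\cD]=\EE[\Lambda\mid\cD].
\]
Hence
\[
\EE(V_1\wedge V_2)^2\le\EE[V_1V_2]=\EE\bigl[\EE[V_1\mid\cD]^2\bigr]\le\frac{2R^2m^2+4}{n^2}.
\]
Since $\Psi_t\ge0$ and $n\ge m/8$, these two bounds prove the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:technical}]
\emph{Part (i): choosing a scale.}
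Let $k_i=2^{3^i}$, and let $J$ be the largest integer with $k_{2J}\le\sqrt m$. Then $J\to\infty$. For $J\le i<2J$, the intervals $[m-k_{i+1},m-k_i]$ and $[m+k_i,m+k_{i+1}]$ have disjoint interiors and lie to the right of $m/2$. On that range, $I_t$ is nonincreasing with values in $[0,C]$. So one of these values $k=k_i$ satisfies
\begin{equation}\label{eq:scale}
(I_{m-k^3}-I_{m-k})+(I_{m+k}-I_{m+k^3})\le C/J=o(1).
\end{equation}
Set $a=m-k^3/2$ and $b=m+k$. Then $a<m-k$ and $2b-a\le m+k^3$, and $k\ge k_J\to\infty$. This proves (i).

\medskip\noindent\emph{Part (ii): the gain is constant.}
Let $\cG=(\cD,S_a)$, and define
\[
W=\ln\frac{p_{m+k}(z)}{p_{m-k}(z)},\qquad
\kappa=\EE[\Psi_{m-k}-\Psi_{m+k}\mid\cG].
\]
We first show that $\EE[W\mid\cG,z]\approx\kappa$. Let $m-k\le t<m+k$. Factoring $Q((z,z_{t+1})\mid S_t)$ in its two orders gives
\[
\frac{p_{t+1}(z)}{p_t(z)}=\frac{p_{S_t\circ z}(z_{t+1})}{p_t(z_{t+1})}.
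\]
On the right-hand side, the test example $z$ has become a training example. Taking logarithms and averaging over $z_{t+1}\sim\cD$,
\begin{equation}\label{eq:exchange}
\EE\Bigl[\ln\frac{p_{t+1}(z)}{p_t(z)}\Bigm|\cD,S_t,z\Bigr]=\Psi_t-\KL(\cD\|p_{S_t\circ z}).
\end{equation}
Put
\[
u_t(z)=\EE\bigl[\KL(\cD\|p_{S_t\circ z})\mid\cG,z\bigr]-\EE[\Psi_{t+1}\mid\cG].
\]
Given $\cG$, the variable $\Psi_{t+1}$ is a symmetric function of the i.i.d.\ examples $z_{a+1},\dots,z_{t+1}$. For each of them,
\[
\EE[\Psi_{t+1}\mid\cG,z_i]-\EE[\Psi_{t+1}\mid\cG]=u_t(z_i).
\]
These are projections of $\Psi_{t+1}$ onto mutually orthogonal subspaces, and there are $t+1-a\ge k^3/4$ of them. By Bessel's inequality and Claim~\ref{claim:moments}, $\EE[u_t(z)^2]\le4C^2/k^3$. Averaging \eqref{eq:exchange} given $(\cG,z)$ and summing over $t$ gives $\EE[W\mid\cG,z]=\kappa-\sum_tu_t(z)$. Hence
\begin{equation}\label{eq:averaged}
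\EE\bigl|\,\EE[W\mid\cG,z]-\kappa\,\bigr|\le2k\cdot\frac{2C}{k^{3/2}}=o(1).
\end{equation}

It remains to remove the conditional expectation. Draw a further sample $F$ of size $b-a$ from $\cD$, and let
\[
\tilde f=p_{S_a\circ F},\qquad f^+=p_{S_b\circ F},\qquad\widetilde W=\ln\frac{\tilde f(z)}{g(z)} .
\]
The predictor $f^+$ uses $2b-a$ examples, and each of $f$ and $\tilde f$ uses $b$ of them. By Fact~\ref{fact:basic}(a) and \eqref{eq:scale},
\[
\ln f(z)\approx\ln f^+(z)\approx\ln\tilde f(z)
\qquad\text{and}\qquad
\ln p_{m-k}(z)\approx\ln g(z).
\]
Thus $W\approx\widetilde W$. Now $\widetilde W$ is determined by $(\cG,F,z)$, while $W$ is independent of $F$ given $(\cG,z)$. Conditional expectation is a contraction in $L^1$, so
\[
\widetilde W\approx\EE[W\mid\cG,F,z]=\EE[W\mid\cG,z]\approx\kappa ,
\]
where the last step is \eqref{eq:averaged}. The pair $(\widetilde W,\kappa)$ has the same law as $\bigl(\ln\frac{f(z)}{g(z)},\kappa\bigr)$, which proves (ii).

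\medskip\noindent\emph{Part (iii): the constant is at most $R$.}
Fix $M\ge R+\eta$ with $e^{-M}\le\eta/4$. For any distributions $p$ and $p'$, the inequality $v\wedge M\ge1-e^{-v}-e^{-M}$ gives
\begin{equation}\label{eq:truncated-kl}
p\Bigl(\ln\frac p{p'}\wedge M\Bigr)\ge-e^{-M}.
\end{equation}
For $0\le s<m$, let $X_s=\ln(\cD/p_s)$ and $\xi_s=\cD(X_s\wedge3M)$. The variables $(X_s(z_{s+1})\wedge3M)-\xi_s$ are martingale differences with respect to $(\cD,S_s)_s$. Their second moments are at most $9M^2+1$, because $\cD(e^{-X_s})\le1$. Moreover, $\sum_s(X_s(z_{s+1})\wedge3M)\le\Lambda$. By Chebyshev's inequality and Claim~\ref{claim:moments}, with probability $1-o(1)$,
\begin{equation}\label{eq:budget}
\frac1m\sum_{s=0}^{m-1}\xi_s\le R+\frac\eta4 .
\end{equation}

We now bound the same sum from below. The at most $\sqrt m$ terms with $s\ge a$ are each at least $-1$, by \eqref{eq:truncated-kl}. For $s<a$, write $X_s=\ln\frac\cD f+\ln\frac fg+\ln\frac g{p_s}$ to get
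\begin{equation}\label{eq:three-terms}
\xi_s\ge\cD\Bigl(\ln\frac\cD f\wedge M\Bigr)+\cD\Bigl(\ln\frac fg\wedge M\Bigr)+\cD(\psi_s),
\qquad\psi_s:=\ln\frac g{p_s}\wedge M .
\end{equation}
The first term is at least $-e^{-M}$ by \eqref{eq:truncated-kl}. The second is $\approx\kappa\wedge M$ by (ii).

For the third term, note that $\psi_s$ is determined by $S_a$, and that $g(\psi_s)\ge-e^{-M}$ by \eqref{eq:truncated-kl}. For $\lambda>0$, replacing $\psi_s$ by $\max\{\psi_s,-\lambda\}$ increases it by at most $e^{-\lambda}p_s/g$ on the support of $g$. This increases $g(\psi_s)$ by at most $e^{-\lambda}$. It increases $\cD(\psi_s)$ by at most $e^{-\lambda}$ in expectation, since $\EE[\cD\mid S_a]=g$. Applying Fact~\ref{fact:basic}(b) to the truncated function, rescaled to $[0,1]$, we obtain
\[
\EE|\cD(\psi_s)-g(\psi_s)|\le2e^{-\lambda}+(M+\lambda)(C/J)^{1/4}.
\]
With $\lambda=\ln J$, this is $o(1)$ uniformly in $s$.

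Summing \eqref{eq:three-terms} over $s<a$, and adding the remaining terms, yields
\[
\frac1m\sum_{s=0}^{m-1}\xi_s\ge\frac am\Bigl((\kappa\wedge M)-\frac\eta2\Bigr)-\zeta
\]
for a random variable $\zeta\approx0$. If $\kappa>R+\eta$, the right-hand side is at least $\frac am(R+\eta/2)-\zeta$. Since $a/m\to1$, comparison with \eqref{eq:budget} shows that $\PP[\kappa>R+\eta]=o(1)$. This proves (iii), and \eqref{eq:domination} follows from (ii) and (iii).
\end{proof}

\section{From Replicas to Estimators}\label{app:replica}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Fix a prior, and write $L=L_\cD(A(S))$ and $L'=L_{\cD'}(A(S))$. Given $S$, these are i.i.d.\ and take finitely many values. Let $\beta_S=\PP[\,|L-L'|>2\eps\mid S]$.

If $\beta_S=0$, the midpoint of the smallest and largest possible values of $L$ is always within $\eps$ of $L$. Otherwise, let $l$ be the smallest number with $\PP[L\le l\mid S]\ge\sqrt{\beta_S}$, and let $u$ be the largest number with $\PP[L\ge u\mid S]\ge\sqrt{\beta_S}$. If $u-l>2\eps$, the disjoint events $\{L\le l,\ L'\ge u\}$ and $\{L'\le l,\ L\ge u\}$ would give $\beta_S\ge2\beta_S$. Hence $u-l\le2\eps$. The estimate $(l+u)/2$ then fails only if $L<l$ or $L>u$, which has conditional probability at most $2\sqrt{\beta_S}$. By Jensen's inequality, every prior admits an estimator that fails with probability at most $2\sqrt\beta$.

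Suppose that $\bbD$ is finite. Identify estimators that fail on the same pairs $(\cD,S)$, so that only finitely many remain. By von Neumann's minimax theorem, some mixture of them fails with probability at most $2\sqrt\beta$ under every $\cD\in\bbD$. Let $\cE(S)$ be a median of the output of this mixture on $S$. If $\cE(S)\notin[L-\eps,L+\eps]$, then at least half of the mixture also fails on $(\cD,S)$. So $\cE$ fails with probability at most $4\sqrt\beta$ under every $\cD\in\bbD$.

For infinite $\bbD$, the estimators that fail with probability at most $4\sqrt\beta$ under a given $\cD$ form a closed subset of the compact cube $[0,1]^{\cZ^m}$. Any finitely many of these sets have a common point, so all of them do.
\end{proof}

\end{document}
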